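# Drinking Philosophers on Fixed Paths: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahin and Ozay proposed a distributed policy, based on drinking philosophers, for asynchronous robots that follow fixed paths. Their main theorem states that the policy brings all robots to their goals without collisions if the initial drinking sessions are disjoint, the goals lie in different rainbow-cycle classes, and every path has a cell that no other robot uses. We show with three robots that this statement is false as printed, and we give a short proof of two corrected forms. Under the first and third conditions, the policy is collision-free, and it succeeds exactly when a precedence relation among the goals is acyclic. Under the three original conditions, it always succeeds once we add a rule that moves only robots that would otherwise be stuck forever. Both results assume reliable, order-preserving communication. The proof replaces the original case analysis of circular waits by the choice of one minimal robot.

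**Keywords:** Multi-robot systems; Path execution; Drinking philosophers; Deadlock.

## 1 Introduction

Robots that share a workspace rarely keep to the timing for which their paths were planned. An execution policy must therefore decide when each robot may advance, so that no pattern of delays causes a collision or a deadlock. Sahin and Ozay [1] obtain such a policy by treating cells as resources in the drinking philosophers problem [2]. They merge the cells of potential circular waits into classes, and let a robot reserve in advance the cells it needs within one class.

Their main result, Theorem 1 of [1], asserts that this policy is correct under three conditions on the paths. The proof extracts a circular wait and shows that all its members are in the same drinking state. It then distinguishes several patterns of links in the wait, and splices a forbidden cycle out of them when it can. Finally, it removes two temporary assumptions on the endpoints of the paths.

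The idea of this paper is that no circular wait has to be examined. In a stalled configuration, each robot contributes at most one edge between classes. These edges have different colors, so they form an acyclic graph. Consider a requested class that is lowest in this graph, and the robot of best priority that requests it. Nothing can block that robot. The same argument covers both kinds of waiting robots and needs no temporary assumptions on endpoints.

The printed theorem itself cannot be proved, because it is false. Robots can wait forever for one another to clear their goals (Example 1). We prove the following instead, in the communication model of [1] and with its pseudocode read as in Remark 1.

- Suppose that the initial sessions are disjoint and that every path has a private cell. Then the policy of [1] avoids collisions, and we determine exactly which robots reach their goals (Theorem 1). This proves the original assertion on every instance for which it is true.
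- Under exactly the three original conditions, the original conclusion holds for the policy with one added rule (Theorem 2). The rule does nothing on instances that the original policy solves.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 describes the exchange of bottles. Section 5 presents the policy, the counterexample and the two theorems. Section 6 illustrates them, and Section 7 concludes. The proof of Theorem 1 is in the Appendix.

## 2 Related Work

The drinking philosophers problem is due to Chandy and Misra [2]. The protocol studied here is the session-number algorithm of Ginat, Shankar and Agrawala [3], as modified in [1]. Rainbow-cycle classes, the sessions built from them and the insatiable state all come from [1]. So does the distinction between the two ways of being blocked in our Lemma 2. We know of no other proof or correction of the theorem of [1]. Our proofs use no correctness result from these papers.

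The closest related result is that of Okumura et al. [4, Theorem 5.1]. They show that agents making atomic moves reach their goals under every fair schedule if the paths have no potential cyclic deadlock and avoid the goals of other agents, except at their starting cells. Their potential cyclic deadlocks are rainbow cycles. That setting involves neither merged classes nor messages. Abrahamsen et al. [5] study the complexity of deciding whether given paths can be executed at all.

Several of our ingredients are classical. Ordering resources to exclude deadlock goes back to Havender [6]. No fixed order need exist here, so we choose one for the stalled configuration only. Ordering robots according to whose goal lies on whose path appears in the work of Buckley [7] and van den Berg et al. [8]. Reversing a sequence of moves is standard in pebble motion [9]. Enforcing a precomputed order under delays is the principle behind the policies of Ma, Kumar and Koenig [10].

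## 3 Problem Definition

Each robot $r_n$, $1\le n\le N$, has a finite path $\pi_n=(\pi_n^0,\dots,\pi_n^{e_n})$ of cells, in which cells may repeat. Its *goal* is $g_n=\pi_n^{e_n}$. We write $t_n$ for its current index and call it *finished* when $t_n=e_n$. A cell is *shared* if it lies on the paths of at least two robots, and *free* otherwise.

The command STOP keeps a robot in place. A robot that is continually given GO reaches its next cell after a finite but unknown time. A *collision* occurs when two robots occupy one cell. We count a moving robot as occupying both cells of its move, which also excludes swaps.

**Problem 1.** Find a policy under which, in every execution, all robots finish and no collision occurs.

As in [1], every robot knows all the paths, and robots that share a cell can communicate. Messages arrive after finite delays and, between any two robots, in the order sent. Each rule below is atomic, and an action that stays enabled is eventually performed.

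## 4 Drinking Philosophers Problem

For each cell and each pair of robots that both visit it, there is one *bottle* and one *request token*. Initially one robot of the pair holds the bottle and the other holds the token.

At any time a robot *needs* some of its bottles, and some of the needed bottles are *protected*. A robot may be *waiting* for bottles, in which case it is either *thirsty* or *insatiable*. Section 5 specifies when these things happen.

The *rank* of a waiting robot is the triple $(d,s,id)$. Here $d=0$ if the robot is insatiable and $d=1$ if it is thirsty, $s$ is its session number, and $id$ is its unique identifier. Ranks are compared lexicographically, and smaller is better. Session numbers start at zero. On becoming thirsty, a robot sets $s$ to one more than the largest session number it has received (or to one, if there is none). We use only that ranks are distinct and that a rank is constant during a wait.

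Bottles are exchanged by three rules, which restate R′4, R′5, R6 and the releases in R3 and R7 of [1].

- **Request.** A robot that needs a bottle, lacks it and holds its token sends the token, marked with its rank.
- **Reply.** The receiver keeps the token. It sends the bottle if it does not need it. It also sends the bottle if it is waiting, the bottle is unprotected, and the request has a better rank than its own. Otherwise it *defers* the request.
- **Release.** A robot that stops needing a bottle for which it has deferred a request sends that bottle.

For a given bottle, the messages occur in the cyclic order: request from $r_p$, bottle from $r_q$, request from $r_q$, bottle from $r_p$. Indeed, only the holder of the token can send, and a request cannot overtake the bottle sent before it. Thus every request finds the bottle at its receiver, and a bottle travels only in answer to a request.

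## 5 Multi-Robot Navigation with Bottles

### 5.1 Classes and Drinking Sessions

The *Path-Graph* has the cells as nodes and, for each transition of $\pi_n$, an edge $\pi_n^t\to\pi_n^{t+1}$ of color $n$. A *rainbow cycle* is a directed cycle whose edges have distinct colors.

Algorithm 2 of [1] merges the nodes of each rainbow cycle, discards edges within a node, and repeats until no rainbow cycle remains. It stops because merging reduces the number of nodes. Write $\sim$ for the resulting equivalence relation on cells and $[v]$ for the class of $v$. We use only the stopping condition: the graph of edges between distinct classes has no rainbow cycle.

**Lemma 1.** *Choose at most one transition from each path, each joining two distinct classes. There is an integer function $h$ on cells, constant on classes, that strictly decreases along every chosen transition.*

*Proof.* The chosen edges have distinct colors, so they form an acyclic graph on the classes. Let $h(v)$ be the length of a longest directed path from $[v]$ in this graph. ∎

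Let $S_n(t)$ be the set of cells in the maximal run of shared cells of $\pi_n$ that begins at index $t$. It is empty if $\pi_n^t$ is free. The *drinking session* at index $t$ is

$$\tilde S_n(t)=S_n(t)\cap[\pi_n^t].$$

It contains $\pi_n^t$ whenever that cell is shared. Directly from the definition,

$$\pi_n^t \text{ shared and } \pi_n^{t+1}\sim\pi_n^t\quad\Longrightarrow\quad \tilde S_n(t+1)\subseteq\tilde S_n(t). \tag{1}$$

The *bottles of a session* of $r_n$ are all of its bottles for the cells of that session.

### 5.2 Control Strategy

The hypotheses of Theorem 1 of [1] are the following.

- **(C1)** The initial sessions $\tilde S_n(0)$ are pairwise disjoint.
- **(C2)** The goals lie in pairwise different classes.
- **(C3)** Every path contains a free cell.

Under (C3), let $\ell_n$ be the last index of a free cell of $\pi_n$. The *tail* of $r_n$ is $T_n=\{\pi_n^t:t>\ell_n\}$. If $\ell_n<e_n$, we call the index $\ell_n$ the *gate* of $r_n$.

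The protected bottles of $r_n$ are those of its current session $\tilde S_n(t_n)$. Initially it needs exactly these and holds them, which (C1) makes possible. It then follows the policy below, which is Algorithm 3 of [1].

> **Policy P for $r_n$.** While $t_n<e_n$, repeat these steps, choosing STOP except in Step 3.
>
> 1. If $t_n=\ell_n$, stay until every other robot whose path contains $g_n$ has reported that it has *cleared* $g_n$.
> 2. Start needing the bottles of $\tilde S_n(t_n+1)$ as well. Become thirsty if the current cell is free and the next is shared. Become insatiable if the current cell is shared and a needed bottle is missing. In either case, wait until all needed bottles are held.
> 3. GO until the next cell is reached.
> 4. Increase $t_n$, and stop needing all bottles outside the new current session. If the cell just left is another robot's goal and will not be visited again, report to that robot that it is cleared.

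The word *waiting* always refers to Step 2. A robot held in Step 1 is *at its gate*, and a robot is *moving* from the start of Step 3 until Step 4 is done.

**Remark 1.** The pseudocode of [1] requires four readings, which we fix in line with its accompanying explanations.

- The two sessions in line 22 are the current one and the next one, as in the appendix of [1].
- After the wait in lines 15–18, the robot goes on to acquire its bottles.
- Rule R7 refers to the sessions $\tilde S_n$ and sends only bottles that the robot holds.
- The test in line 15 means that no free cell remains ahead. This differs from the printed test $g_n\in S_n(t)$ only if the path visits $g_n$ before its last free cell.

Theorem 1 of [1] asserts that P solves Problem 1 under (C1)–(C3). The following counterexample does not depend on the readings in Remark 1.

**Example 1.** Let

$$\pi_1=(a,v,x,u),\qquad \pi_2=(b,u,y,v),\qquad \pi_3=(c,x,d,y,f).$$

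The shared cells are $u,v,x,y$. The Path-Graph has two simple cycles. The cycle $v,x,u,y,v$ has colors $1,1,2,2$, and the cycle $v,x,d,y,v$ has colors $1,3,3,2$. Neither is rainbow, so all classes are singletons. The starting cells are free and the goals are distinct, so (C1)–(C3) hold.

However, $r_1$ stays at $a$ until $r_2$ has cleared $u$, and $r_2$ stays at $b$ until $r_1$ has cleared $v$. Neither robot ever moves.

The proof in [1] argues that a robot at its gate needs no bottles and therefore delays nobody. Such a robot can still owe a clearance report. We now describe exactly when this matters.

**Definition 1.** A set of robots is *self-blocking* if the goal of each member lies in the tail of another member. Unions of self-blocking sets are self-blocking, and $Z$ denotes the largest such set.

One finds $Z$ by repeatedly deleting a robot whose goal lies in the tail of no other remaining robot. In particular, $Z$ is empty if and only if the directed graph with edges

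$$r_m\to r_n\qquad(m\ne n,\ g_n\in T_m)$$

is acyclic.

**Theorem 1.** *Assume (C1) and (C3). In every execution of P there is no collision, every robot outside $Z$ finishes, and every robot in $Z$ reaches its gate and stays there. Hence P solves Problem 1 if and only if $Z=\emptyset$.*

The proof is given in the Appendix.

**Remark 2.** The appendix of [1] refers to (C2) as disjointness of the final sessions. If this is taken to mean that whole tails are disjoint, then $Z=\emptyset$. Theorem 1 therefore also proves the assertion under that stronger hypothesis.

### 5.3 Completing the Blocked Robots

Condition (C2) does not make $Z$ empty, but it does make the remaining moves possible. To see this, we apply Lemma 1 backwards in time.

**Proposition 1.** *Assume (C2) and (C3). There is a sequence of single-robot moves along the paths that takes the robots of $Z$ from their gates to their goals without collisions among them.*

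*Proof.* Place the robots of $Z$ at their goals. We move them back to their gates and then reverse the sequence. Call $r_n$ *inside* while $t_n>\ell_n$. We keep the inside robots in distinct classes, as they are at first by (C2). The other robots of $Z$ stand on free cells, so this excludes collisions.

If the previous cell of some inside robot lies in its present class, move that robot back. Otherwise, apply Lemma 1 to the transitions $\pi_n^{t_n-1}\to\pi_n^{t_n}$ of the inside robots, and choose an inside $r_n$ with $h(\pi_n^{t_n-1})$ largest. An inside robot $r_m$ in the class $[\pi_n^{t_n-1}]$ would satisfy

$$h(\pi_m^{t_m-1})>h(\pi_m^{t_m})=h(\pi_n^{t_n-1}),$$

which is impossible. So $r_n$ can move back. Each move lowers an index, and the process ends with all robots of $Z$ at their gates. ∎

With a fixed way of breaking ties, all robots can compute $Z$ and the same sequence before they start. The following rule applies separately in each connected component of the communication graph that contains a robot of $Z$. Different components share no cells.

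> **Completion rule.** A robot of $Z$ announces its arrival at its gate, and any other robot announces that it has finished. Announcements are relayed through the component. Once all have been received, the robots of $Z$ leave P and perform their moves from Proposition 1 in order. After each move, a message passes the turn to the next mover.

**Theorem 2.** *Under (C1)–(C3), Policy P with the completion rule solves Problem 1. If P alone solves the instance, the rule is never used.*

*Proof.* By Theorem 1, all announcements are eventually made, and no collision occurs before then. At that point the robots of $Z$ are at their gates. Every other robot stands on its goal, which is either free or was cleared by all others before that robot passed its gate. So no finished robot obstructs a remaining move, and Proposition 1 brings the robots of $Z$ safely to their goals. If P solves the instance, then $Z=\emptyset$ by Theorem 1. ∎

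## 6 Examples

In Example 1, $Z=\{r_1,r_2\}$, and only $r_3$ finishes under P. One valid completion then moves $r_1$ through $v$ to $x$, moves $r_2$ through $u$ and $y$ to $v$, and finally moves $r_1$ to $u$.

**Example 2.** Let $\pi_1=(a,u,v,b,u)$ and $\pi_2=(c,v,u,d,v)$. The edges $u\to v$ and $v\to u$ form a rainbow cycle, so the two goals are equivalent and (C2) fails. The tails are $\{u\}$ and $\{v\}$, so $Z=\emptyset$. Since (C1) and (C3) hold, P succeeds by Theorem 1.

Thus, given (C1) and (C3), condition (C2) is neither sufficient nor necessary for the unmodified policy.

## 7 Conclusions

Under (C1) and (C3), the policy of Sahin and Ozay never stalls over bottles, and one minimal choice proves this. It can fail only through cyclic waiting for goal clearance, which the printed conditions do not exclude and which can be detected in advance. Under all three printed conditions, a completion rule removes this failure. That rule moves the affected robots one at a time, and we make no claim about its makespan or flowtime.

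## Appendix – Proof of Theorem 1

**Collisions.** A robot starts with the bottles of its current session and acquires those of the next session before it moves. It gives up a needed bottle only while waiting, and never a protected one. So it holds all its bottles for every shared cell that it occupies. Two robots in one cell would both hold their common bottle for that cell, which is impossible.

**Reaching rest.** The next lemma contains all the reasoning about message delays, including the exclusion of endless exchanges of bottles.

**Lemma 2.** *Every execution reaches a permanent state in which no robot is moving and no message is in transit. In this state, for each waiting robot $r_p$ there are a cell $v\in\tilde S_p(t_p+1)$ and another robot $r_q$ such that either*

*(a) $v\in\tilde S_q(t_q)$, or*

*(b) $r_q$ is waiting, has a better rank than $r_p$, and $v\in\tilde S_q(t_q+1)$.*

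*Proof.* A wait cannot end while one of its requests is unanswered. An unanswered request therefore always carries its sender's present rank.

Paths are finite, so after some time no robot passes to another step of P. Needs and ranks are then constant, and no robot is moving, because every move ends. A bottle sent after this time is never returned: its sender either does not need it, or has a worse rank than its recipient and will be deferred. Requests alternate with bottles, so only finitely many more messages are sent, and all are delivered.

Now let $r_p$ be waiting. It lacks a bottle for some $v\in\tilde S_p(t_p+1)$. It also lacks the token, or it would send a request. So the other owner $r_q$ has deferred its request and, by the release rule, has needed the bottle ever since.

Suppose (a) fails. Arriving at index $t_q$ would have released the bottle, so $r_q$ deferred the request while already at that index. It was not moving, since that move would have ended. As it needed a bottle outside its current session, it was waiting for $\tilde S_q(t_q+1)$, and it still is. By the reply rule its rank is the better one, which is (b). ∎

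Consider this permanent state. Each robot is finished, at its gate, or waiting. Moreover,

$$\text{if } r_q \text{ is finished, no other robot has } g_q \text{ at or after its current index.} \tag{2}$$

Indeed, either $g_q$ is free, or $r_q$ passed its gate after all the others had cleared $g_q$.

**No robot is waiting.** By (1), the next transition of each insatiable robot joins two distinct classes. Apply Lemma 1 to these transitions. If some robot is waiting, choose a waiting $r_p$ with $h(\pi_p^{t_p+1})$ smallest and, subject to this, with the best rank. Take $v$ and $r_q$ from Lemma 2, and note that $v\sim\pi_p^{t_p+1}$.

In case (b), $\pi_q^{t_q+1}\sim v$ and $r_q$ has a better rank, contrary to the choice of $r_p$.

In case (a), $r_q$ stands on a shared cell of $[v]$, so it is not at its gate. It is not finished either. Otherwise $v=g_q$, and $r_p$ has yet to visit $v$, contrary to (2). Hence $r_q$ is insatiable, and

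$$h(\pi_q^{t_q+1})<h(\pi_q^{t_q})=h(v)=h(\pi_p^{t_p+1}),$$

again contrary to the choice of $r_p$.

**The unfinished robots are those of $Z$.** Every unfinished robot $r_n$ is now at its gate and lacks a report from some other robot $r_m$. So $g_n$ occurs in $\pi_m$ at or after index $t_m$. If $r_m$ were finished, then $g_m=g_n$ would still lie ahead of $r_n$, contrary to (2). Thus $r_m$ is also at its gate, and the shared cell $g_n$ lies in $T_m$. The unfinished robots therefore form a self-blocking set, so they belong to $Z$.

Conversely, each robot of $Z$ has a shared goal and hence a gate. The first of them to pass its gate would need a report from another member whose tail contains its goal. That member has not entered its tail, so it has not sent the report. Hence no robot of $Z$ passes its gate. ∎
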